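\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Random Sparsifiers Preserve Hitting Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durfee, Gao, Goranci and Peng maintain effective resistances by replacing a graph with a random graph whose edges are sampled random walks. The replacement has nearly the same Laplacian quadratic form as the Schur complement. We ask whether a random walk on such a graph also \emph{ends in the right place}. Spectral approximation does not imply this, even on three vertices.

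We show that independent sampling does. On a graph with polynomially bounded weights, the usual $O(n\eps^{-2}\log n)$ edges sampled by effective resistance preserve the solution of any fixed Dirichlet problem with boundary values in $[0,1]$, with high probability, to within $\pm\eps$ \emph{at every vertex}. The size is optimal up to the logarithm. The reason is that the sensitivity of a hitting probability to all the samples together is bounded by the variance of a single random walk.

As a consequence, for $\eps=n^{-o(1)}$ and against an oblivious adversary, hitting probabilities and the currents on individual edges can be maintained to within $\pm\eps$ in a fully dynamic graph with polynomially bounded weights, in $n^{2/3+o(1)}$ expected amortized time per update or queried vertex. With more logarithmic factors, sampling also preserves any fixed statistic of the position of a lazy walk at time $t$, with no dependence on $t$. This position can therefore be sampled to total variation error $\eps$ after one pass over an insertion-only stream of an unweighted graph, using $\Ot(n/\eps)$ space.
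\end{abstract}

\section{Introduction}

Many graph algorithms begin by replacing their input with a smaller random graph. Edge sparsifiers sample edges according to effective resistance~\cite{SS11}. The vertex sparsifiers of Durfee, Gao, Goranci and Peng~\cite{DGGP18} sample random walks between terminals, and they underlie later work on dynamic effective resistances and maximum flow~\cite{DGGP19,CGHPS20,GLP21}. In both cases the guarantee is spectral: the energy of every vector is nearly preserved.

An exact Schur complement preserves more than energy. Its random walk is the original walk observed at the terminals, so it hits every set of terminals with the original distribution. These hitting probabilities are the voltages of electrical networks and the predictions of label propagation~\cite{ZGL03}, and they determine the current on each edge. It is natural to ask whether they survive sampling.

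Let $B$ be a set of vertices, let $f:B\to[0,1]$, and let $h_G(x)$ be the expected value of $f$ at the first vertex of $B$ visited by a random walk from $x$. A $(1\pm\eps)$-spectral approximation controls $h_G(x)$ only to within
\begin{equation}\label{eq:old}
O(\eps)\cdot\sqrt{(\text{resistance from $x$ to $B$})\cdot(\text{energy of $h_G$})}.
\end{equation}
The square root can be polynomially large. The loss is real: Section~\ref{sec:overview} gives an arbitrarily accurate spectral sparsifier that changes a hitting probability from $1/2$ to $1$.

\paragraph*{Our result.}
We show that for independent sampling the square root in~\eqref{eq:old} can be dropped, at no cost in the number of samples. Write $R_G$ for effective resistance, $L_G$ for the Laplacian, and $\chi_{uv}=\one_u-\one_v$.

\begin{theorem}\label{thm:main}
Let $G$ be a connected $n$-vertex graph with weights $w_e\in[1,n^{O(1)}]$, and let $\eps\in(0,1)$. Form $H$ by keeping each edge independently with probability $p_e\ge\min\{1,\,C\eps^{-2}\log n\cdot w_eR_G(e)\}$ and weight $w_e/p_e$, where $C$ is a large enough constant.
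\begin{enumerate}
\item For each fixed $B\ne\emptyset$ and $f:B\to[0,1]$, with high probability $\max_x|h_H(x)-h_G(x)|\le\eps$.
\item With high probability, for all vertices $s,t,u,v$ simultaneously,
\[
\bigl|\chi_{st}^{T}(L_H^{\dag}-L_G^{\dag})\chi_{uv}\bigr|\le\eps\cdot\min\{R_G(s,t),R_G(u,v)\}.
\]
\item For each fixed $x$ and $B\neq\emptyset$, the first vertex of $B$ hit by a walk from $x$ on $H$ has a distribution, averaged over $H$, within total variation distance $O(\eps^2)$ of its distribution on $G$.
\end{enumerate}
\end{theorem}

With the smallest permitted probabilities, $H$ has $O(n\eps^{-2}\log n)$ edges in expectation. Appendix~\ref{sec:lower} shows that $\Omega(n\eps^{-2})$ are necessary. In Part 2, spectral approximation gives only the geometric mean of the two resistances. In Part 1 the problem must be fixed before sampling, since otherwise one could take $B=V\setminus\{x\}$ and let $f$ indicate the neighbors of $x$ in $H$.

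The theorem extends to Schur complements sampled by random walks, which gives the following data structure.

\begin{theorem}\label{thm:dynamic}
Let $\eps=n^{-o(1)}$ with $\eps<1$. There is a data structure for an initially empty $n$-vertex graph with weights in $[1,n^{O(1)}]$ that supports:
\begin{itemize}
\item \textsc{Insert} and \textsc{Delete} of an edge.
\item \textsc{Hit}$(x,B,f)$: return $h_G(x)\pm\eps$, if $x$ is connected to $B$. This counts as $|B|+1$ operations.
\item \textsc{Current}$(u,v,e)$: return to within $\pm\eps$ the current on $e$ in the unit electrical flow from $u$ to $v$, if these are connected.
\end{itemize}
For an oblivious sequence of $q$ operations with $n\le q\le n^{O(1)}$, all answers are correct with high probability, and the expected total time is $q\cdot n^{2/3+o(1)}$.
\end{theorem}

We know of no earlier data structure with these guarantees and $o(n)$ time per operation on general graphs. Section~\ref{sec:fixed} treats walks stopped at a fixed time and gives the streaming application.

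\subsection{Related Works}

\paragraph*{Dynamic Graph Algorithms.}
The best published bound that we know for fully dynamic effective resistances in general graphs is $n^{2/3+o(1)}\eps^{-O(1)}$, due to Chen, Goranci, Henzinger, Peng and Saranurak~\cite{CGHPS20}. Faster algorithms are known on expanders~\cite{PSYZ26}, and the partially dynamic problem is studied in~\cite{GKPZZ26}. Theorem~\ref{thm:dynamic} uses the hierarchy of~\cite{CGHPS20} and has the same exponent. What is new is the guarantee.

Durfee et al.~\cite{DGGP18} asked whether the values of an electrical flow can be maintained. The dynamic solver of~\cite{DGGP19} and the structures of~\cite{GLP21,BGJ22} measure error against the energy of the whole flow. In an unweighted graph this allows an error of $\eps\sqrt{R_G(u,v)}$ on an edge whose current is at most $1$.

\paragraph*{Sparsifiers and Random Walks.}
Unit-circle and singular value approximation~\cite{AKM20,APP23} strengthen spectral approximation so that it passes to powers of the walk matrix. They remain $\ell_2$ guarantees, and they weaken when the starting vertex has much smaller volume than the target. In the streaming model, Jin~\cite{Jin19} showed that producing the whole trajectory of a $t$-step walk on an undirected graph requires $\Omega(n\sqrt t)$ bits, for $t=O(n^2)$.

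\paragraph*{Techniques.}
Expressing the sensitivity of a solution through gradients of the Green's function is standard in stochastic homogenization~\cite{GO11}, where these gradients are estimated using the geometry of the lattice. Our estimates hold on every graph. One of them is related to the localization of electrical flows~\cite{SRS18}. The interpolation in Section~\ref{sec:walks} is of Lindeberg type. The use of Markov's polynomial inequality in Section~\ref{sec:fixed} is in the spirit of~\cite{CGTV24}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:overview} states our two main tools and derives the theorems above. The tools are proved in Sections~\ref{sec:walks} and~\ref{sec:dynamic}. Section~\ref{sec:fixed} concerns walks of fixed length, and Appendix~\ref{sec:lower} contains the lower bound.

\section{Preliminaries}\label{sec:prelim}

Graphs are undirected and weighted, and may have parallel edges. We identify a graph with its Laplacian, and $n$ is always an upper bound on its number of vertices. ``With high probability'' means with probability $1-n^{-c}$ for any prescribed constant $c$, and $\Ot$ hides powers of $\log n$. Algorithms use real arithmetic. Laplacian systems are solved to inverse polynomial accuracy in nearly linear time~\cite{ST14}.

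For $e=\{a,b\}$ put $\chi_e=\one_a-\one_b$ and $\nabla_eg=\chi_e^Tg$. We use Foster's theorem, $\sum_ew_eR_G(e)\le n-1$. For connected $G$, let $w(G)$ be its total weight, $R_{\max}$ its largest effective resistance, and
\[
\Lambda=\ln\bigl(2+R_{\max}\,w(G)\bigr).
\]
For the graphs in Theorem~\ref{thm:main}, $\Lambda=O(\log n)$.

\paragraph*{Harmonic Functions.}
Fix $B$, $f:B\to[0,1]$ and $x\notin B$. On a connected graph $K$, the function $h=h_K$ equals $f$ on $B$ and satisfies $Kh=0$ off $B$. If a sampled graph is disconnected we define $h$ arbitrarily in $[0,1]$. Let $\Gamma$ be the inverse of the submatrix of $K$ indexed by $V\setminus B$, padded with zeros. Set
\[
\gamma=\Gamma\one_x\ge0,\qquad \gamma_e=\gamma(a)+\gamma(b),\qquad R^B_K(e)=\chi_e^T\Gamma\chi_e\le R_K(e).
\]
The last quantity is the effective resistance after $B$ is glued into one vertex.

\paragraph*{Schur Complement.}
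For a terminal set $T$, the graph $\SC(G,T)$ joins distinct $s,t\in T$ with weight
\begin{equation}\label{eq:schur}
\sum_{e=\{s,b\}}w_e\Pr[\text{a walk from $b$ first hits $T$ at $t$}].
\end{equation}
It preserves effective resistances within $T$, it preserves $h_G(x)$ whenever $B\cup\{x\}\subseteq T$, and its total weight is at most $w(G)$.

\paragraph*{Sampling.}
\begin{definition}
A \emph{$\rho$-sample} of $G$ is obtained from any multigraph with Laplacian $L_G$ in one of two ways, independently over its edges.
\begin{itemize}
\item Keep $e$ with probability $p_e\ge\min\{1,\rho w_eR_G(e)\}$ and give it weight $w_e/p_e$.
\item Replace $e$ by a Poisson number of copies, with mean $\nu_e\ge\rho w_eR_G(e)$, each of weight $w_e/\nu_e$.
\end{itemize}
\end{definition}
The second kind is a limit in total variation of the first: split $e$ into $M$ equal parallel edges, keep each with probability $\nu_e/M$, and let $M\to\infty$.

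\begin{fact}[Matrix Chernoff~\cite{Tro12}]\label{fact:chernoff}
Let $A$ be a fixed graph plus a sum of independent random edges, with $\E A=L_G$. Suppose that each random edge has weight times $R_G$-resistance at most $1/\rho$. For $\delta\in(0,1]$, the bound $A\succeq(1-\delta)L_G$ fails with probability at most $ne^{-\delta^2\rho/2}$, and $A\preceq(1+\delta)L_G$ fails with probability at most $ne^{-\delta^2\rho/3}$.
\end{fact}

\section{Overview and Data Structure}\label{sec:overview}

We first explain why the spectral guarantee is not enough. Let $G$ be a triangle in which $uv$ has weight $1$ and $xu,xv$ have weight $\delta^2$. Let $H$ drop $xv$ and double $xu$. For a vector $g$, put $\alpha=g(v)-g(u)$ and $\alpha'=2g(x)-g(u)-g(v)$. Then
\[
g^T(L_H-L_G)g=\delta^2\alpha\alpha',\qquad g^TL_Gg\ge\alpha^2+\delta^2\alpha'^2/2\ge\sqrt2\,\delta|\alpha\alpha'|.
\]
So $H$ is a $(1\pm\delta)$-spectral sparsifier of $G$. Yet a walk from $x$ reaches $u$ before $v$ with probability $1/2$ in $G$ and probability $1$ in $H$.

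We must therefore use the randomness of the sample. Adding weight $z$ to an edge $e$ changes $h(x)$ by about $-z\,\nabla_e\gamma\,\nabla_eh$. In a $\rho$-sample the weight of $e$ has variance at most $w_e/(\rho R_G(e))$. Since $|\nabla_e\gamma|$ is at most both $R_G(e)$ and $\gamma_e$, these first-order changes have total variance at most
\[
\frac1\rho\sum_e\frac{w_e(\nabla_e\gamma)^2(\nabla_eh)^2}{R_G(e)}\le\frac1\rho\sum_ew_e\gamma_e(\nabla_eh)^2 .
\]
The last sum is exactly the variance of $f$ at the endpoint of one walk from $x$. This suggests that a $\rho$-sample is as accurate as $\rho$ independent walks, although it is drawn without knowing $x$ or $B$. To prove it we must also control the higher-order terms, and the changes in $\gamma$ and $h$ as sampling proceeds. The result has the form of Bernstein's inequality.

\begin{theorem}\label{thm:tail}
There are absolute constants $C_0,C$ with the following property. Let $H$ be a $\rho$-sample of a connected graph $G$, with $\rho\ge C_0\log n$. Fix $B,f,x$ and let $p=h_G(x)$. For every $s\ge1$, with probability at least $1-4e^{-s}-e^{-\rho/10}$,
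\[
|h_H(x)-p|\le C\left(\sqrt{\frac{ps}{\rho}}+\frac{s+\sqrt\Lambda}{\rho}\right).
\]
Moreover $|\E h_H(x)-p|\le C\sqrt\Lambda/\rho$.
\end{theorem}

Our data structure alternates edge and vertex sampling, so that the theorem applies to every step.

\begin{lemma}\label{lem:chain}
Let $C_0\log n\le\rho\le n^{o(1)}$. In the setting of Theorem~\ref{thm:dynamic} we can maintain graphs
\[
G=G_0,\ G_0',\ G_1,\ G_1',\ \dots,\ G_d,\ G_d',\qquad d=O(\sqrt{\log n}),
\]
in total expected time $q\cdot n^{2/3+o(1)}$, so that the following hold with high probability at each query.
\begin{enumerate}
\item Conditioned on the earlier graphs, the terminal sets and the sampling probabilities, $G_j'$ is distributed as a $\rho$-sample of $G_j$, and $G_{j+1}$ agrees with a $\rho$-sample of $\SC(G_j',T_j)$.
\item If the query names at most $n^{1/3}$ vertices, they belong to every $T_j$.
\item $G_0'$ has $n^{1+o(1)}$ edges and $G_d'$ has $n^{2/3+o(1)}$ edges.
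\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Theorem~\ref{thm:tail} with $s=O(\log n)$ and a union bound over $x$. Part 3 is its last assertion, applied to each indicator function $f$.

For Part 2, let $h^{st}(y)$ be the probability of hitting $s$ before $t$ from $y$. The voltages of the unit flow from $s$ to $t$ are $R(s,t)h^{st}$ up to a shift. Hence on any connected graph
\begin{equation}\label{eq:transfer}
\chi_{st}^TL^\dag\chi_{uv}=R(s,t)\bigl(h^{st}(u)-h^{st}(v)\bigr).
\end{equation}
By Part 1 and a union bound, all values $h^{st}(y)$ are preserved to within $\pm\eps$. By Fact~\ref{fact:chernoff}, all resistances are preserved to within a factor $1\pm\eps$. The error in~\eqref{eq:transfer} is thus $O(\eps)R_G(s,t)$. By symmetry it is also $O(\eps)R_G(u,v)$. Increasing $C$ removes the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
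Apply Lemma~\ref{lem:chain} with $\rho=C\eps^{-2}\log^3n$. We answer a query by solving it on $G_d'$. If it names more than $n^{1/3}$ vertices we solve it on $G_0'$ instead. Both costs fit the stated bound.

Work in the relevant connected component. By Fact~\ref{fact:chernoff}, each of the $2d+1$ sampling steps has spectral error $O(\sqrt{\log n/\rho})$. So connectivity is preserved, resistances are preserved to within $1\pm O(\eps)$, and $\Lambda=O(\log n)$ throughout the chain. Taking a Schur complement leaves $h(x)$ unchanged. By Theorem~\ref{thm:tail}, each sampling step changes it by $O(\sqrt{\log n/\rho})$. The total change is at most $\eps$.

The current on $e=\{s,t\}$ is $w_e\chi_{st}^TL_G^\dag\chi_{uv}$. Evaluating~\eqref{eq:transfer} on the sampled graph gives it with error $O(\eps)\,w_eR_G(e)=O(\eps)$. We rescale $\eps$ and take a union bound over the queries.
\end{proof}

\paragraph*{Future directions.}
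We have not determined whether the term $\sqrt\Lambda/\rho$ is needed when the weights are exponentially large. It would also be interesting to construct deterministically a sparse graph satisfying Part 2 of Theorem~\ref{thm:main}.

\section{Properties of Random Walks}\label{sec:walks}

We now prove Theorem~\ref{thm:tail}. Throughout, $B$, $f$ and $x$ are fixed. We begin with the effect of one edge.

\begin{lemma}\label{lem:one}
Let $K$ be connected, let $e=\{a,b\}$ be a pair of vertices, and let $r=R_K^B(e)$. Then $|\nabla_e\gamma|\le\min\{r,\gamma_e\}$. For $z\ge0$, the functions $h',\gamma'$ of the graph $K+z\chi_e\chi_e^T$ satisfy
\[
h'(x)-h(x)=-\frac{z\,\nabla_e\gamma\,\nabla_eh}{1+zr},\qquad
\nabla_eh'=\frac{\nabla_eh}{1+zr},\qquad
\nabla_e\gamma'=\frac{\nabla_e\gamma}{1+zr},\qquad
|\gamma_e'-\gamma_e|\le zr\gamma_e .
\]
\end{lemma}

\begin{proof}
The vector $\phi=\Gamma\chi_e$ is the potential of a unit flow from $a$ to $b$ when $B$ is glued and held at $0$. By the maximum principle all its values, including $0$, lie in the interval $[\phi(b),\phi(a)]$, which has length $r$. Thus $|\phi(x)|\le r$ and $|\phi(a)+\phi(b)|\le r$. By symmetry of $\Gamma$ we have $\nabla_e\gamma=\phi(x)$. The bound $|\nabla_e\gamma|\le\gamma_e$ holds because $\gamma\ge0$.

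The difference $h'-h$ vanishes on $B$, and off $B$ we have $K(h'-h)=-z(\nabla_eh')\chi_e$. So $h'=h-z(\nabla_eh')\phi$, and in the same way $\gamma'=\gamma-z(\nabla_e\gamma')\phi$. Applying $\nabla_e$ gives the two middle identities. Evaluating at $x$, $a$ and $b$ gives the other two claims.
\end{proof}

Next we sum over all edges. The first sum controls the fluctuation and the second controls the bias.

\begin{lemma}\label{lem:sums}
If $K$ is connected and has edge weights $z_e$, then
\begin{align}
\sum_ez_e\gamma_e(\nabla_eh)^2&\le h(x),\label{eq:var}\\
\sum_ez_e|\nabla_e\gamma||\nabla_eh|&\le\min\Bigl\{n,\ 2\sqrt{\ln\bigl(1+\gamma(x)w(K)\bigr)}\Bigr\}.\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be the first vertex of $B$ hit by a walk from $x$. Every function $g$ satisfies $g(x)=\E g(X)+\gamma^TKg$. At a vertex $y\notin B$, harmonicity of $h$ gives
\[
-(Kh^2)(y)=\sum_{e=\{y,y'\}}z_e\bigl(h(y')^2-h(y)^2\bigr)=\sum_{e\ni y}z_e(\nabla_eh)^2 .
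\]
Taking $g=h^2$, the left side of~\eqref{eq:var} equals $\E f(X)^2-h(x)^2$, which is at most $\E f(X)=h(x)$.

The bound $n$ in~\eqref{eq:bias} follows from $|\nabla_e\gamma|\le R_K(e)$, $|\nabla_eh|\le1$ and Foster's theorem. For the other bound, put $\delta=1/w(K)$ and $g=\ln(1+\gamma/\delta)$. By~\eqref{eq:var},
\[
\sum_ez_e(\gamma_e+2\delta)(\nabla_eh)^2\le3 .
\]
For $\alpha\ge\alpha'>0$ we have $\frac{\alpha-\alpha'}{\alpha+\alpha'}\le\frac12\ln\frac{\alpha}{\alpha'}$. Since $g$ vanishes on $B$ and $K\gamma=\one_x$ off $B$,
\[
\sum_ez_e\frac{(\nabla_e\gamma)^2}{\gamma_e+2\delta}\le\frac12\sum_ez_e\nabla_e\gamma\,\nabla_eg=\frac12g^TK\gamma=\frac12g(x).
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

These bounds hold for every graph, but only for the weights that the graph actually has. We therefore interpolate between $G$ and $H$, and charge the error caused by each edge to its actual weight in the interpolated graph.

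None of our estimates depends on the number of edges, so it suffices to treat samples of the first kind. Write $L=L_G$, $c_e=w_e/p_e$ and $\Phi(K)=h_K(x)$. For $t\in[0,1]$, \emph{reveal} each edge independently with probability $t$. An unrevealed edge has weight $z_e=w_e$. A revealed edge has weight $z_e=c_e$ with probability $p_e$, and $z_e=0$ otherwise. The $z_e$ are independent and $\E z_e=w_e$. Put
\[
K_t=\theta L+\sum_ez_e\chi_e\chi_e^T,\qquad\theta=e^{-\rho/32}.
\]
The first term keeps the graph connected. We have $\Phi(K_0)=p$ and $K_1=\theta L+L_H$. By Fact~\ref{fact:chernoff}, the event
\[
\mathcal E=\{L/2\preceq K_t\preceq3L\}
\]
fails with probability at most $2ne^{-\rho/8}$.

\begin{lemma}\label{lem:derivative}
There is an absolute constant $C_1$ such that, for $|\lambda|\le\rho/32$,
\begin{align}
\frac{\partial}{\partial t}\E e^{\lambda\Phi(K_t)}&\le\frac{C_1}{\rho}\,\E\Bigl[\bigl(\lambda^2\Phi(K_t)+|\lambda|\sqrt\Lambda\bigr)e^{\lambda\Phi(K_t)}\Bigr]+e^{-\rho/20},\label{eq:mgf}\\
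\Bigl|\frac{\partial}{\partial t}\E\Phi(K_t)\Bigr|&\le\frac{C_1\sqrt\Lambda}{\rho}+e^{-\rho/20}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $g(y)=e^{\lambda y}$. For an edge $e$ with $p_e<1$, define
\[
K^e=K_t-z_e\chi_e\chi_e^T,\qquad r=R^B_{K^e}(e),\qquad g_e(z)=g\bigl(\Phi(K^e+z\chi_e\chi_e^T)\bigr).
\]
The expectation of $g(\Phi(K_t))$ is multilinear in the probabilities of revealing the individual edges. Its derivative in $t$ is therefore $\sum_e\E\Delta_e$, where
\[
\Delta_e=p_eg_e(c_e)+(1-p_e)g_e(0)-g_e(w_e).
\]
Edges with $p_e=1$ contribute nothing. For the others, $c_eR_G(e)\le1/\rho$. Call $e$ \emph{regular} if $r\le4R_G(e)$. This depends only on $K^e$.

\emph{Irregular edges.} On $\mathcal E$ we have
\[
\frac1r=\frac1{R^B_{K_t}(e)}-z_e\ge\frac{1/2-1/\rho}{R_G(e)},
\]
unless $r=0$. So every edge is regular on $\mathcal E$. In all cases $r\le R_G(e)/\theta$, and Lemma~\ref{lem:one} shows that weight $z$ changes $\Phi$ by at most $zr$. Hence $|\Delta_e|\le2|\lambda|e^{|\lambda|}w_eR_G(e)/\theta$. By Foster's theorem, irregular edges contribute at most
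\[
2|\lambda|e^{|\lambda|}\cdot\frac n\theta\cdot2ne^{-\rho/8}=O(\rho n^2e^{-\rho/16}).
\]

\emph{Regular edges.} Let $\alpha=-\nabla_e\gamma\,\nabla_eh$, evaluated in $K^e$. For $0\le z\le c_e$ we have $|z\alpha|\le zr\le4/\rho$, so $|\lambda z\alpha|\le1/8$. Lemma~\ref{lem:one} gives
\[
g_e(z)=g_e(0)\exp\Bigl(\frac{\lambda z\alpha}{1+zr}\Bigr)
=g_e(0)\Bigl(1+\lambda z\alpha+O\bigl(z^2(|\lambda|r|\alpha|+\lambda^2\alpha^2)\bigr)\Bigr).
\]
The constant and linear terms cancel in $\Delta_e$. For the remainder we use $p_ec_e^2+w_e^2\le2w_ec_e$, $c_er\le4/\rho$, and $\alpha^2\le r\gamma_e(\nabla_eh)^2$. This yields
\[
|\Delta_e|\le O\Bigl(\frac{w_e}{\rho}\Bigr)\,g(\Phi(K^e))\,F_e(K^e),
\qquad\text{where}\quad
F_e=|\lambda||\nabla_e\gamma||\nabla_eh|+\lambda^2\gamma_e(\nabla_eh)^2 .
\]
Now put the edge back. By Lemma~\ref{lem:one}, doing so changes $F_e$ by a factor $1\pm O(1/\rho)$ and $g(\Phi)$ by a factor between $e^{-1/8}$ and $e^{1/8}$. Thus, for every possible value of $z_e$,
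\[
g(\Phi(K^e))F_e(K^e)\le2g(\Phi(K_t))F_e(K_t).
\]
Since $z_e$ is independent of $K^e$ and has mean $w_e$, regular edges contribute at most
\[
O(1/\rho)\cdot\E\Bigl[g(\Phi(K_t))\sum_ez_eF_e(K_t)\Bigr].
\]
Lemma~\ref{lem:sums} applies to $K_t$, and omitting the edges of $\theta L$ only decreases its sums. On $\mathcal E$ we have $\gamma(x)\le2R_{\max}$ and $w(K_t)\le3w(G)$, so the inner sum is at most $\lambda^2\Phi(K_t)+O(|\lambda|\sqrt\Lambda)$. Off $\mathcal E$ it is at most $\lambda^2\Phi(K_t)+|\lambda|n$, and the extra term contributes $O(n^2e^{\rho/32-\rho/8})$.

For large $C_0$, the two error terms total at most $e^{-\rho/20}$. This proves~\eqref{eq:mgf}. The same argument with $g(y)=y$ and $F_e=|\nabla_e\gamma||\nabla_eh|$ proves~\eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $C_2=\max\{64,2C_1\}$ and $0<|\lambda|\le\rho/C_2$. Define $\lambda_t$ by
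\[
\frac1{\lambda_t}=\frac1\lambda-\frac{C_1(1-t)}{\rho}.
\]
Then $\lambda_1=\lambda$, $|\lambda_t|\le2|\lambda|$, $\lambda_0\le\lambda+2C_1\lambda^2/\rho$, and $\lambda_t'=-C_1\lambda_t^2/\rho$. In the derivative of $m(t)=\E e^{\lambda_t\Phi(K_t)}$, the term coming from $\lambda_t'$ cancels the first term of~\eqref{eq:mgf}. What remains is
\[
m'(t)\le\frac{2C_1|\lambda|\sqrt\Lambda}{\rho}\,m(t)+e^{-\rho/20},\qquad m(0)=e^{\lambda_0p}.
\]
Integrating, and using $e^{-\lambda p}e^{-\rho/20}\le1$, we obtain
\[
\E e^{\lambda(\Phi(K_1)-p)}\le2\exp\Bigl(\frac{2C_1}{\rho}\bigl(\lambda^2p+|\lambda|\sqrt\Lambda\bigr)\Bigr).
\]
Apply Markov's inequality with both signs of $\lambda$ and $|\lambda|=\min\{\sqrt{s\rho/p},\,\rho/C_2\}$. This gives the claimed bound for $\Phi(K_1)$ with probability at least $1-4e^{-s}$. Integrating~\eqref{eq:mean} gives the claimed bound on its mean.

It remains to remove $\theta L$. Except with probability $ne^{-\rho/8}\le e^{-\rho/10}$ we have $L_H\succeq L/2$. In that case, for every $\sigma\ge0$,
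\[
\Bigl|\frac{d}{d\sigma}\Phi(L_H+\sigma L)\Bigr|\le\sum_ew_e|\nabla_e\gamma||\nabla_eh|\le2\sum_ew_eR_G(e)\le2n .
\]
Hence $|\Phi(K_1)-h_H(x)|\le2n\theta\le1/\rho$. The exceptional event changes the mean by at most $e^{-\rho/10}\le1/\rho$.
\end{proof}

\section{Dynamic Schur Complement}\label{sec:dynamic}

This section proves Lemma~\ref{lem:chain}. We follow the design of~\cite{DGGP19,CGHPS20}, but spectral guarantees cannot serve as black boxes here. We therefore give versions of the two components that produce $\rho$-samples.

\subsection{Sampling Edges}

We use the dynamic expander decomposition of~\cite[Section 4.1]{BBG20}. In $\Ot(1)$ amortized time per edge, and with high probability, it partitions the edges of an unweighted $N$-vertex graph into pieces of conductance at least $\varphi=1/\mathrm{polylog}\,n$, with $\Ot(N)$ vertices in total. It changes only by creating pieces and by removing edges from pieces.

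\begin{lemma}\label{lem:edges}
Suppose an $N$-vertex graph has weights within a ratio $2^{\mathrm{polylog}\,n}$ and undergoes oblivious updates. We can maintain a $\rho$-sample of it that has $\Ot(\rho N)$ edges with high probability, with $\Ot(1)$ amortized time and changes per update. Each initial edge counts as an update.
\end{lemma}

\begin{proof}
Merge parallel edges, group weights by powers of two, and decompose each group. By Cheeger's inequality, an edge $e=\{a,b\}$ in a piece $X$ satisfies
\[
w_eR(e)\le4\varphi^{-2}\bigl(1/\deg_X(a)+1/\deg_X(b)\bigr).
\]
The right sides sum to $\Ot(N)$. Round each degree down to a power of two, and let $p_e$ be $\rho$ times the resulting bound, capped at $1$. Toss a fresh coin for $e$ whenever it enters a piece or $p_e$ changes. Degrees within a piece only decrease, so this costs $O(1)$ tosses per edge that entered the piece, amortized. The probabilities do not depend on the coins.
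\end{proof}

\subsection{Sampling Paths}

The sampler of~\cite{DGGP18} weights a walk by the inverse of its length. In a weighted graph the walk may be very long, so we use a loop-erased version that can be sampled exactly.

Consider a component containing a terminal. A walk stopped at $T$ defines a tree, formed by the edges through which it first enters each vertex. Its \emph{first-entry path} is the path in this tree from its start to its end. A \emph{trial} for an edge $e=\{a,b\}$ runs independent walks from $a$ and $b$ until they hit $T$. The trial is discarded if the second walk meets the first-entry path of the first. Otherwise the two first-entry paths and $e$ form a simple path $\pi$ between distinct terminals, with no terminal in its interior. The trial outputs an edge between the ends of $\pi$, of weight
\[
\frac1{\rho\,r(\pi)},\qquad\text{where } r(\pi)=\sum_{e'\in\pi}\frac1{w_{e'}} .
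\]

\begin{lemma}\label{lem:paths}
If every edge independently runs a Poisson number of trials with mean $\rho$, the output is a $\rho$-sample of $\SC(G,T)$.
\end{lemma}

\begin{proof}
We use the determinant calculation familiar from Wilson's algorithm~\cite{Wil96}. Let $F$ be the set of non-terminals. For $U\subseteq F$, let $D(U)$ be the principal minor of $L_G$ indexed by $U$. Write $w(\eta)$ for the product of the weights on a path $\eta$.

A walk has first-entry path $\eta=(y_0,\dots,y_j)$ exactly when, for each $i<j$, after first reaching $y_i$ it makes loops at $y_i$ inside $U_i=F\setminus\{y_{i+1},\dots,y_{j-1}\}$ and then steps to $y_{i+1}$. By Cramer's rule, stage $i$ has probability $w_{y_iy_{i+1}}D(U_i\setminus\{y_i\})/D(U_i)$. The product telescopes to $w(\eta)D(F\setminus\eta)/D(F)$.

The same calculation applies to the second walk, with $F\setminus\eta$ in place of $F$. So a trial for $e$ produces a given path $\pi\ni e$ with probability $\mu(\pi)/w_e$, where
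\[
\mu(\pi)=w(\pi)\,D(F\setminus\pi)/D(F).
\]
Taking $e$ to be the first edge of $\pi$ and comparing with~\eqref{eq:schur} shows that $\SC(G,T)$ is the multigraph with one edge of weight $\mu(\pi)$ for each such path.

By Poisson thinning, the numbers of times the different paths are produced are independent and Poisson, with means $\nu_\pi=\rho\mu(\pi)r(\pi)$. Each copy has weight $\mu(\pi)/\nu_\pi$. Finally, $r(\pi)$ is at least the effective resistance between the ends of $\pi$.
\end{proof}

A trial depends only on the order in which its walks discover vertices and on their first-entry edges. As in~\cite{DGGP19,GLP21}, we sample these directly. Given the visited set $U$ and the current vertex, a linear system of size $|U|$ gives the distribution of the vertex from which the walk leaves $U$. We then choose an edge from that vertex to $V\setminus U$ in proportion to its weight. With adjacency lists stored in search trees, the first $k$ discoveries take $\Ot(k^4)$ time.

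\subsection{Amortized Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Set
\[
d=\Bigl\lceil\sqrt{\log n/\log(\rho\log n)}\Bigr\rceil,\qquad\beta=n^{-1/(3d)},\qquad k=\Theta(\beta^{-1}\log n).
\]
Both $(\rho\log n)^d$ and $1/\beta$ are $n^{o(1)}$. The graph $G_j$ has $N_j$ vertex slots, where $N_0=n$ and $N_{j+1}=6\lceil\beta N_j\rceil$. Unused slots are isolated vertices. We obtain $G_j'$ from $G_j$ by Lemma~\ref{lem:edges}. Each level changes the ratio of weights by a polynomial factor at most, so that lemma applies.

\emph{Phases.} Level $j$ produces $G_{j+1}$ from $G_j'$ in phases. At the start of a phase, put each vertex in $T_j$ independently with probability $\beta$, and add the vertices of the current query, if it names at most $n^{1/3}$. Generate the trials of Lemma~\ref{lem:paths}, storing the first $k$ discoveries of each walk. Then rebuild all deeper levels. With high probability there are at most $2\beta N_j$ random terminals, and every stored walk contains one of them or exhausts its component.

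During the phase, before an edge of $G_j'$ changes, make its endpoints terminals. Then delete its trials or create new ones, whose walks have length zero. The vertices of a small query are also made terminals. Whenever a vertex becomes a terminal, recompute the trials that discovered it. Levels are processed from the top down. If the pending changes and query vertices would bring the total for this phase above $\beta N_j$, start a new phase instead. The terminals then fit in the $N_{j+1}$ slots.

\emph{Distribution.} No edge at a non-terminal changes during a phase. Hence the stored walks, stopped at the current terminals, are walks in the current graph. The input to each level, its terminals and the ends of its phases are all independent of its own walks. Lemmas~\ref{lem:edges} and~\ref{lem:paths} now give Part 1. Part 2 holds by construction. Part 3 follows from $N_d\le(7\beta)^dn=n^{2/3+o(1)}$.

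\emph{Time.} With high probability a phase at level $j$ has $\Ot(\rho^2N_j)$ trials. Each is recomputed at most $2k$ times. So the phase takes $\Ot(\rho^2N_j\beta^{-4})$ time and causes $\Ot(\rho^2N_j/\beta)$ changes to $G_{j+1}$ and $G_{j+1}'$, counting their initial edges. Let $P_j$ be the total number of phases at level $j$. Since $q\ge n$, we have $P_0N_0=\Ot(q/\beta)$. Also
\[
P_{j+1}\le P_j+\frac{P_j\cdot\Ot(\rho^2N_j/\beta)+O(q)}{\beta N_{j+1}},
\qquad\text{so}\qquad
P_{j+1}N_{j+1}\le\Ot(\rho^2\beta^{-2})P_jN_j+O(q/\beta).
\]
The total time is therefore $q\,(\rho\log n)^{O(d)}\beta^{-2d-O(1)}=q\cdot n^{2/3+o(1)}$. If one of the high-probability events fails we fall back on a polynomial-time computation, which does not affect the expectation.
\end{proof}

\section{Guarantees for Walks of Fixed Length}\label{sec:fixed}

We now give a second argument. It loses logarithmic factors, but it applies to more samplers and to more quantities. Let $D$ be the degree matrix of $G$. For a graph $A$ whose degrees are at most twice those of $G$, the matrix $P_A=I-(2D)^{-1}A$ defines a Markov chain, and $P_G$ is the lazy random walk on $G$.

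\begin{theorem}\label{thm:fixed}
Let $G$ be connected with $\Lambda=O(\log n)$. Let $H$ be the average of $k\le n^{O(1)}$ independent copies of a random graph as in Fact~\ref{fact:chernoff}, with $\rho\ge C\log n$ for a large enough constant $C$. Fix one of the quantities
\[
\Phi(A)=h_A(x)\qquad\text{or}\qquad\Phi(A)=(P_A^tf)(x),\quad\text{where } t\ge0 \text{ and } f:V\to[0,1].
\]
When $\Phi(H)$ is undefined, give it any value in $[0,1]$. Then, with constants independent of $t$,
\[
|\E\Phi(H)-\Phi(G)|=O\Bigl(\frac{\log^4n}{k}\Bigr),
\]
and with high probability $|\Phi(H)-\Phi(G)|=O(\log^{5/2}n/\sqrt k+\log^4n/k)$.
\end{theorem}

Applied to $\SC(G,T)$, this covers the original sampler of~\cite{DGGP18}, in which each edge launches a fixed number of walks.

Let $\mathcal K$ be the convex set of graphs $A$ with $L_G/2\preceq A\preceq3L_G/2$. On $\mathcal K$, the function $\Phi$ takes values in $[0,1]$. For a complex symmetric matrix $E$ with $E\one=0$, write $\|E\|_A=\|A^{\dag/2}EA^{\dag/2}\|$.

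\begin{lemma}\label{lem:analytic}
For $A\in\mathcal K$, the function $\Phi(A+E)$ is analytic and bounded by $n^{O(1)}$ on $\|E\|_A\le1/11$. For $A,A',A''\in\mathcal K$, the first and second derivatives of $\Phi$ at $A$ in the direction $A'-A''$ are $O(\log^2n)$ and $O(\log^4n)$ in absolute value.
\end{lemma}

\begin{proof}
For $\Phi(A)=h_A(x)$, the difference $h_{A+E}-h_A$ solves a system with matrix $A+E$ and right side $-Eh_A$ on $V\setminus B$. A Neumann series shows that it is analytic in $E$, and that its value at $x$ is $O(\sqrt{R_{\max}w(G)})$.

For the other quantity, put $M_0=(2D)^{-1/2}A(2D)^{-1/2}$, so that $0\preceq M_0\preceq\frac32I$. The corresponding matrix for $A+E$ is $M=M_0^{1/2}(I+E')M_0^{1/2}$ with $\|E'\|\le1/11$. For every complex vector $y$,
\[
\|(I-M)y\|^2\le\|y\|^2-\Bigl(2\cdot\tfrac{10}{11}-\tfrac32\bigl(\tfrac{12}{11}\bigr)^2\Bigr)y^*M_0y\le\|y\|^2 .
\]
Therefore, for every $t$,
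\[
|\Phi(A+E)|=|\one_x^TD^{-1/2}(I-M)^tD^{1/2}f|\le\sqrt{2w(G)/D_{xx}}\le\sqrt{2w(G)R_{\max}} .
\]

Now consider $\Psi(\sigma,\tau)=\Phi(A+\sigma(A'-A)+\tau(A''-A))$. Both directions have $A$-norm at most $2$. So $\Psi$ is analytic and bounded by $n^{O(1)}$ for $|\sigma|,|\tau|\le1/44$. By Cauchy's estimates, its Taylor polynomial of some degree $\ell=O(\log n)$ in each variable is within $1$ of $\Psi$ on the real square $[0,1/88]^2$. On that square the argument of $\Phi$ lies in $\mathcal K$, so the polynomial is bounded by $2$.

Markov's inequality for polynomials says that the derivative of a degree-$\ell$ polynomial on an interval of length $\xi$ is at most $2\ell^2/\xi$ times its maximum absolute value. Applying it in each variable bounds the first and second partial derivatives at the origin by $O(\ell^2)$ and $O(\ell^4)$. The direction $A'-A''$ corresponds to $\partial_\sigma-\partial_\tau$.
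\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $A_1,\dots,A_k$ be the copies, with any copy outside $\mathcal K$ replaced by $L_G$. By Fact~\ref{fact:chernoff}, a replacement occurs with probability at most $n^{-c}$, where $c$ is as large as we like. Let $\bar A=\E A_1\in\mathcal K$.

Before replacement, the trace of $L_G^\dag A_1$ has mean at most $n$ and variance at most $n/\rho$. By Cauchy--Schwarz, $\|\bar A-L_G\|_{L_G}=O(n^{1-c/2})$. The first part of Lemma~\ref{lem:analytic} then gives $|\Phi(\bar A)-\Phi(G)|\le1/k$ for large $c$.

Put $Z_j=(A_1+\dots+A_j+(k-j)\bar A)/k\in\mathcal K$. By Taylor's theorem and Lemma~\ref{lem:analytic},
\[
\Phi(Z_j)-\Phi(Z_{j-1})=\frac1k\,\Phi'(Z_{j-1})[A_j-\bar A]+O\Bigl(\frac{\log^4n}{k^2}\Bigr).
\]
The first term has conditional mean zero and size $O(\log^2n/k)$. Summing over $j$ gives the bound on the mean, and Azuma's inequality gives the high-probability bound.
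\end{proof}

\begin{corollary}\label{cor:stream}
Let $1/n\le\eps<1$. There is a one-pass algorithm for insertion-only streams of simple unweighted $n$-vertex graphs that uses $\Ot(n/\eps)$ words and has the following property. Given afterwards any $x$ and $t$ chosen independently of its random bits, it outputs a vertex whose distribution is within total variation distance $\eps$ of the position of the lazy walk from $x$ at time $t$.
\end{corollary}

\begin{proof}
We use online sampling as in~\cite{CMP16}. Store the degrees, and maintain a constant-factor spectral sparsifier of the current prefix in $\Ot(n)$ space~\cite{KLM14}. When $e$ arrives, this gives a constant-factor overestimate $r_e$ of its effective resistance in the prefix that includes $e$. In particular $r_e\ge R_G(e)$.

There are fewer than $n$ arrivals that join two components. Any other arrival, of resistance $R$, multiplies the number of maximal spanning forests by $1/(1-R)\ge e^R$. This number never decreases and is at most $n^n$, so $\sum_er_e=O(n\log n)$.

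Using independent coins, store $k=O(\eps^{-1}\log^4n)$ samples with $p_e=\min\{1,Cr_e\log n\}$. They have $\Ot(n/\eps)$ edges in total with high probability, and we abort if they do not. Let $H$ be their average, and run $P_H$ from $x$ for $t$ steps. The bound on the mean in Theorem~\ref{thm:fixed}, applied in the component of $x$ to each indicator function $f$, is the claimed bound on total variation.
\end{proof}

\appendix

\section{A Lower Bound on the Number of Edges}\label{sec:lower}

\begin{lemma}
Let $G$ be the complete graph on $n\ge3$ vertices, and let $n^{-1/2}\le\eps\le1/8$. Suppose a random weighted graph $H$ on the same vertices satisfies $|h_H(x)-h_G(x)|\le\eps$ with probability at least $19/20$, for each fixed $x,B,f$. Count an isolated $x\notin B$ as a failure. Then $H$ has $\Omega(n\eps^{-2})$ edges in expectation.
\end{lemma}

\begin{proof}
Let $\Delta=\lfloor1/(64\eps^2)\rfloor$, so that $1\le\Delta\le(n-1)/2$. Fix $x$, let $B=V\setminus\{x\}$, and choose $f$ uniformly from $\{0,1\}^B$. Suppose $x$ has between $1$ and $\Delta$ neighbors in $H$, with transition probabilities $q_y$. Then $h_H(x)-h_G(x)=S/2$, where
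\[
S=\sum_{y\in B}\Bigl(q_y-\frac1{n-1}\Bigr)\bigl(2f(y)-1\bigr),\qquad
\E_fS^2=\sum_yq_y^2-\frac1{n-1}\ge\frac1{2\Delta}.
\]
Since $\E S^4\le3(\E S^2)^2$, the Paley--Zygmund inequality gives $S^2\ge1/(8\Delta)$ with probability at least $3/16$. In that case the error is at least $\sqrt2\,\eps$. So $x$ has at most $\Delta$ neighbors with probability at most $\frac1{20}\cdot\frac{16}3=\frac4{15}$. Summing the expected degrees over $x$ proves the lemma.
\end{proof}

For constant failure probability and $\Lambda=O(\log n)$, Theorem~\ref{thm:tail} needs only $\rho=O(\log n+\eps^{-2})$. The optimal number of edges for one fixed query is therefore $\Theta(n\eps^{-2})$ throughout the range $n^{-1/2}\le\eps\le(\log n)^{-1/2}$, for large $n$.

\end{document}
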